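# Guaranteed Lower Eigenvalue Bounds by an Augmented Subspace Method with a Crouzeix–Raviart Coarse Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that a nonconforming Crouzeix–Raviart (CR) coarse space turns the augmented subspace method into a solver for guaranteed lower eigenvalue bounds, once its small eigenvalue problem is suitably changed. We consider the Dirichlet Laplacian on a polygon, a coarse triangulation of mesh size $H$, a uniform red refinement of mesh size $h$, and a cutoff $\Lambda<18/H^2$. We first prove that the CR solution operator, shifted by $h^2/18$, decreases under refinement. We then construct an iteration that solves only linear problems on the fine mesh. Its iterates are nondecreasing lower bounds for the exact eigenvalues, however inaccurately the linear problems are solved. If these are solved exactly and $\lambda_k<\Lambda$, each step multiplies the summed algebraic error of the first $k$ reciprocal bounds by at most $\big(\lambda_k/(2\Lambda-\lambda_k)\big)^2$. This estimate needs no spectral gap, elliptic regularity or angle condition. If moreover the polygon is convex and the meshes are shape regular, the total error after a fixed number $\ell$ of steps is $O(h^2+H^{4\ell+2})$. Finally, we give a multilevel version and count the linear solves.

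## 1 Introduction

An eigenvalue problem on a fine mesh is much more expensive than a linear boundary value problem on the same mesh. The two-grid method [15] and the multilevel correction methods [9, 14] therefore confine all eigenvalue computations to a small space. In the augmented subspace method, this space is a coarse finite element space enlarged by a few fine-mesh solutions.

Guan, Wang, Xie and Zhou [8] study this method with the CR element on the fine mesh. They prove that on convex domains each step reduces the algebraic error by a factor $O(H^2)$, with a constant that depends on a spectral gap. They choose a *conforming* coarse space in order to remove the consistency error of the coarse CR space. They also observe numerically that the computed eigenvalues lie below the exact ones. Their iterates, however, are Ritz values, and thus *upper* bounds for the fine CR eigenvalues.

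Guaranteed lower bounds come from the formula of Carstensen and Gedicke [6] and Liu [10],
$$
\lambda_i\ge \frac{\bar\lambda_{i,h}}{1+\kappa^2h^2\bar\lambda_{i,h}},\qquad \kappa=0.1893, \tag{1.1}
$$
where $\bar\lambda_{i,h}$ is the $i$-th CR eigenvalue. It requires a rigorous lower bound for $\bar\lambda_{i,h}$ itself, including the assurance that no discrete eigenvalue has been missed. The version for inexact solves in [6] assumes that the approximation is closest to the intended discrete eigenvalue. The two-grid lower bounds in [16] are asymptotic. The two-stage method of Liu and Plum [11] applies (1.1) on a coarse mesh and then uses the Lehmann–Goerisch theorem. For sharp results, its coarse bound must fall into a gap of the spectrum.

This leads us to ask whether the coarse space in [8] can be a CR space too, and whether its nonconformity can be put to use. A plain substitution fails. By the min–max principle, Ritz values on a space containing the coarse CR space never exceed the coarse CR eigenvalues. When those are too low, as is typical [2], the coarse error persists. We therefore replace the Ritz problem by another small eigenvalue problem. For the Dirichlet Laplacian on a polygon and uniform red refinement, we obtain the following results.

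- The exact and the CR solution operators satisfy $T\le T_h+\frac{h^2}{18}I\le T_H+\frac{H^2}{18}I$, for triangles of any shape (Theorem 2.1).
- For a cutoff $\Lambda<18/H^2$, every iterate of the new method is a guaranteed lower bound with the correct index. The bounds are nondecreasing and the small problem has bounded dimension, even with inexact linear solves (Theorem 3.1).
- With exact linear solves, the bounds for all eigenvalues below $\Lambda$ converge linearly to the fine-mesh bounds, with an explicit factor that involves no spectral gap (Theorem 3.2). On convex domains the eigenfunction error bound gains a factor $O(H^2)$ per step, the order found in [8] (Corollary 3.1).
- On refinements of a fixed mesh, small problems of dimension $O(k)$ and $O(k\log(2k/\varepsilon))$ linear solves yield the first $k$ fine-mesh bounds to relative accuracy $\varepsilon$ (Theorem 4.1).

Several ingredients are classical. Our finite-rank update is Aronszajn's construction from the method of intermediate problems [13], also known through shorted operators [1] and the Nyström approximation. Convergence rates for intermediate problems in terms of the approximation quality of given trial spaces are proved in [3]. Taking the next trial vector from a corrected approximate operator is the idea of the subspace projected approximate matrix method [12, 4], which uses an indefinite update. The passage from an interpolation estimate to a lower bound follows [6, 10], and interpolation constants between CR spaces on bisection meshes appear in [7]. To our knowledge, the monotone chain of operators, the iteration with its compression step, and the gap-free contraction estimate are new.

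The paper is arranged as follows. Section 2 introduces the discretization and proves the operator inequalities. Section 3 presents the method and its error estimates. Section 4 treats the computational work and a multilevel version, and Section 5 concludes.

## 2 CR element discretization and a monotone chain of operators

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $V=H_0^1(\Omega)$, and
$$
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad b(u,v)=\int_\Omega uv\,dx .
$$
The problem $a(u,v)=\lambda b(u,v)$ for all $v\in V$ has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Orthogonality and operator norms refer to $L^2(\Omega)$, whose norm is $\|\cdot\|_b$. The letter $C$ denotes a positive constant that may change from line to line.

Fix a conforming triangulation $\mathcal T_{h_0}$ with largest diameter $h_0$. Red refinement divides each triangle into four by joining its edge midpoints. Repeating it gives meshes $\mathcal T_h$ with $h=2^{-n}h_0$, and all meshes below belong to this sequence.

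The CR space $V_h$ consists of the piecewise linear functions that are continuous at the midpoints of interior edges and vanish at the midpoints of boundary edges. Let $N_h=\dim V_h$, and let $a_h$ be the elementwise version of $a$, with norm $\|\cdot\|_{a,h}$. The discrete eigenpairs satisfy
$$
a_h(\bar u_{i,h},v_h)=\bar\lambda_{i,h}\,b(\bar u_{i,h},v_h)\qquad\forall v_h\in V_h ,
$$
with increasingly ordered eigenvalues and $L^2$-orthonormal eigenfunctions.

For a bounded self-adjoint operator $A$ on $L^2(\Omega)$, write $A[x]=b(Ax,x)$. The relation $A\le A'$ means $A[x]\le A'[x]$ for all $x$. If $A$ is a multiple of the identity plus a compact operator, its max–min values
$$
\mu_i(A)=\sup_{\dim E=i}\ \min_{x\in E,\ \|x\|_b=1}A[x]
$$
are monotone in $A$ and obey Ky Fan's principle
$$
\sum_{i=1}^k\mu_i(A)=\sup\Big\{\sum_{i=1}^kA[x_i]:\ x_1,\dots,x_k\text{ orthonormal}\Big\}. \tag{2.1}
$$

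Define $Tf\in V$ and $T_hf\in V_h$ by $a(Tf,\cdot)=b(f,\cdot)$ on $V$ and $a_h(T_hf,\cdot)=b(f,\cdot)$ on $V_h$. Both operators are compact and nonnegative on $L^2(\Omega)$, and
$$
T[f]=\max_{v\in V}\big(2b(f,v)-a(v,v)\big),\qquad T_h[f]=\max_{v\in V_h}\big(2b(f,v)-a_h(v,v)\big). \tag{2.2}
$$
We set
$$
S_h=T_h+\frac{h^2}{18}I,\qquad \underline\lambda_{i,h}=\frac1{\mu_i(S_h)} .
$$
For $i\le N_h$ this gives $\underline\lambda_{i,h}=\bar\lambda_{i,h}/(1+h^2\bar\lambda_{i,h}/18)$.

For $v\in V$ or $v\in V_{h/2}$, let $I_hv\in V_h$ have the same mean as $v$ on every edge of $\mathcal T_h$. Jumps of CR functions have zero mean on each edge. Integration by parts therefore shows that $\nabla I_hv$ is the mean of the piecewise gradient of $v$ on each $K\in\mathcal T_h$. Hence
$$
\|v\|_{a,h/2}^2=\|I_hv\|_{a,h}^2+\|v-I_hv\|_{a,h/2}^2 . \tag{2.3}
$$

**Lemma 2.1.** *For every $v\in V_{h/2}$,*
$$
\|v-I_hv\|_b^2\le\frac{h^2}{24}\,\|v-I_hv\|_{a,h/2}^2 .
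$$

*Proof.* Put $w=v-I_hv$ and fix $K\in\mathcal T_h$. Each of its four children $t$ has area $|K|/4$. Since $w$ has zero mean on the $i$-th edge of $K$, its values at the midpoints of the two halves of that edge are $\pm\alpha_i$. Let $\beta_1,\beta_2,\beta_3$ be its values at the midpoints of the inner edges. With a cyclic labelling, the midpoint values on the three corner triangles are $(\beta_i,\alpha_{i-1},-\alpha_{i+1})$. On the central triangle they are $(\beta_1,\beta_2,\beta_3)$.

Put $\Sigma=|\alpha|^2+|\beta|^2$. The edge-midpoint rule is exact for quadratics, so
$$
\|w\|_{L^2(K)}^2=\frac{|K|}{6}\,\Sigma . \tag{2.4}
$$
For a child $t$ with midpoint values $w_1,w_2,w_3$, let
$$
D_t=\sum_{i<j}(w_i-w_j)^2=3\sum_iw_i^2-\Big(\sum_iw_i\Big)^2 .
$$
With $\gamma_i=\alpha_{i-1}-\alpha_{i+1}$, summation over the children gives
$$
\sum_tD_t=6\Sigma-|\beta+\gamma|^2-\Big(\sum_i\beta_i\Big)^2 .
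$$
Here $\sum_i\gamma_i=0$ and $|\gamma|^2\le3|\alpha|^2$. Write $\beta=\bar\beta(1,1,1)+\beta'$ with $\sum_i\beta_i'=0$. Then
$$
|\beta+\gamma|^2+\Big(\sum_i\beta_i\Big)^2=12\bar\beta^2+|\beta'+\gamma|^2\le12\bar\beta^2+4|\beta'|^2+\tfrac43|\gamma|^2\le4\Sigma .
$$
Thus $\sum_tD_t\ge2\Sigma$.

The three cyclic differences $w_1-w_2$, $w_2-w_3$, $w_3-w_1$ sum to zero, so $D_t$ is at most twice the largest of their squares. The edge midpoints of $t$ are at most $h/4$ apart. Hence $D_t\le h^2|\nabla w|_t|^2/8$. Together with (2.4), this yields
$$
\|w\|_{L^2(K)}^2\le\frac{|K|}{12}\sum_tD_t\le\frac{h^2}{24}\sum_t\|\nabla w\|_{L^2(t)}^2 .
$$
Summing over $K$ proves the lemma. ∎

**Theorem 2.1.** *For every mesh of the sequence,*
$$
0\le T\le S_{h/2}\le S_h .
$$
*In particular, $\underline\lambda_{i,h}\le\underline\lambda_{i,h/2}\le\lambda_i$ for all $i$.*

*Proof.* Let $f\in L^2(\Omega)$, $v\in V_{h/2}$ and $w=v-I_hv$. By (2.2), (2.3) and Lemma 2.1,
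$$
2b(f,v)-\|v\|_{a,h/2}^2\le T_h[f]+2b(f,w)-\frac{24}{h^2}\|w\|_b^2\le T_h[f]+\frac{h^2}{24}\|f\|_b^2 .
$$
Hence $T_{h/2}\le T_h+\frac{h^2}{24}I$. Since $\frac1{24}=\frac1{18}\big(1-\frac14\big)$, this is the inequality $S_{h/2}\le S_h$.

For $v\in V$, we have $\|I_hv\|_{a,h}^2\le a(v,v)$ by (2.3), and $I_hv\to v$ in $L^2(\Omega)$ as $h\to0$. So (2.2) gives
$$
T[f]\le\liminf_{h\to0}T_h[f]\le\inf_hS_h[f].
$$
The last assertion follows from $\mu_i(T)=1/\lambda_i$. ∎

If $\Omega$ is convex, the standard estimate $\|Tf-T_hf\|_b\le Ch^2\|f\|_b$ holds, with $C$ depending on $\Omega$ and the smallest angle of $\mathcal T_{h_0}$ [5, Section 10.3]. Combining it with $0\le S_H-S_h\le S_H-T$ gives the following.

**Corollary 2.1.** *If $\Omega$ is convex and $h\le H$, then $\|S_h-T\|\le Ch^2$ and $\|S_H-S_h\|\le CH^2$.*

## 3 Augmented subspace method and its error estimates

Fix two meshes with $h\le H$ and a cutoff $\Lambda>0$ such that
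$$
\Lambda H^2<18 . \tag{3.1}
$$
Put $\tau=1/\Lambda$. Let $m$ be the number of indices $i$ with $\mu_i(S_H)\ge\tau$. By (3.1), $m\le N_H$.

The method lowers $S_H$ towards $S_h$ by corrections of finite rank. We call an operator $U$ *admissible* if
$$
U=S_H-XX^*\quad\text{and}\quad U\ge S_h ,
$$
where $X:\mathbb R^n\to L^2(\Omega)$ has columns that are piecewise linear on $\mathcal T_h$. By Theorem 2.1, $S_H$ is admissible with $n=0$.

The associated augmented subspace is
$$
V_{H,h}=V_H+\operatorname{ran}X .
$$
It is invariant under $U$, and $U=\frac{H^2}{18}I$ on its orthogonal complement. All eigenpairs of $U$ with eigenvalue $\nu\ge\tau$ therefore come from the following small problem: find $(\nu,g)\in\mathbb R\times V_{H,h}$ such that
$$
b(T_Hg,v)+\frac{H^2}{18}\,b(g,v)-X^*g\cdot X^*v=\nu\,b(g,v)\qquad\forall v\in V_{H,h}. \tag{3.2}
$$
Let $G$ be the span of the eigenfunctions with $\nu\ge\tau$.

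To keep $V_{H,h}$ small, we discard part of $X$ in every step. The operator $\tau I-U$ is positive definite on $G^\perp$; let $N$ be its inverse there. On $\mathcal K=\{c\in\mathbb R^n:Xc\perp G\}$, define a symmetric operator $\Theta$ by
$$
\Theta c\cdot c'=b(NXc,Xc').
$$
Let $\mathcal K_0$ be spanned by the eigenvectors of $\Theta$ with eigenvalue less than $1$. Let the columns of $Q$ form an orthonormal basis of the orthogonal complement of $\mathcal K_0$ in $\mathbb R^n$. The *compression* of $U$ is
$$
\widetilde U=S_H-(XQ)(XQ)^* . \tag{3.3}
$$
It is computed within $V_{H,h}$.

**Algorithm 1** (Augmented subspace method with a CR coarse space). Set $U^{(0)}=S_H$. For $\ell=0,1,2,\dots$, perform these steps.

1. Solve (3.2) for $U^{(\ell)}$. Let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues that are at least $\tau$. Let $g_1,\dots,g_p$ be corresponding orthonormal eigenfunctions, with span $G^{(\ell)}$. Output
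$$
\underline\lambda_i^{(\ell)}=1/\nu_i\quad(i\le p),\qquad \underline\lambda_i^{(\ell)}=\Lambda\quad(i>p).
$$
2. Form the compression $\widetilde U$ of $U^{(\ell)}$.
3. For $i=1,\dots,p$, compute an exact or approximate solution $z_i\in V_h$ of
$$
a_h(z_i,v_h)=b(g_i,v_h)\qquad\forall v_h\in V_h .
$$
Define the residual $d_i\in V_h$ by $b(d_i,\cdot)=a_h(z_i,\cdot)-b(g_i,\cdot)$ on $V_h$, and put $f_i=g_i+d_i$.
4. Put $r_i=\widetilde Uf_i-z_i-\frac{h^2}{18}f_i$ and $M=\big(b(r_i,f_j)\big)_{i,j}$. With the Moore–Penrose inverse $M^\dagger$, set
$$
U^{(\ell+1)}=\widetilde U-\sum_{i,j=1}^p(M^\dagger)_{ij}\,b(\cdot,r_j)\,r_i . \tag{3.4}
$$
That is, append the columns of $(r_1,\dots,r_p)(M^\dagger)^{1/2}$ to $XQ$.

The CR mass matrix is diagonal, so $d_i$ is available without a further solve. By construction $T_hf_i=z_i$ holds exactly, whatever $z_i$ is. Therefore
$$
r_i=(\widetilde U-S_h)f_i . \tag{3.5}
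$$
Throughout, we assume exact arithmetic and exact solution of the small problems.

The analysis uses three lemmas. The first is the classical property of Aronszajn's construction.

**Lemma 3.1.** *Let $B\le U$ be bounded and self-adjoint, and put $R=U-B$. Given $f_1,\dots,f_p$ with span $F$, let $r_i=Rf_i$ and $M=(b(r_i,f_j))_{i,j}$. Then $U^+=U-\sum_{i,j}(M^\dagger)_{ij}\,b(\cdot,r_j)\,r_i$ satisfies*
$$
U^+[x]=B[x]+\min_{f\in F}R[x-f]. \tag{3.6}
$$
*In particular, $B\le U^+\le U$.*

*Proof.* Let $Y$ have the columns $R^{1/2}f_i$. Then $M=Y^*Y$, and $\Pi=YM^\dagger Y^*$ is the orthogonal projection onto $R^{1/2}F$. Hence $U^+=B+R^{1/2}(I-\Pi)R^{1/2}$, which is (3.6). ∎

The second lemma shows that compression preserves the spectrum above $\tau$.

**Lemma 3.2.** *Let $U$ be admissible. Then $U\le\widetilde U\le S_H$, the operators $U$ and $\widetilde U$ agree on $G$, and $\tau I-\widetilde U$ is positive definite on $G^\perp$. The matrix $Q$ has at most $m$ columns.*

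*Proof.* Let $\mathcal K_1$ be the orthogonal complement of $\mathcal K_0$ in $\mathcal K$. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections of $\mathbb R^n$ onto $\mathcal K_0$ and $\mathcal K_1$. Then $\widetilde U=U+X\Pi_0X^*$, which gives the two inequalities.

For $g\in G$, the vector $X^*g$ is orthogonal to $\mathcal K$. Hence $\widetilde Ug=Ug$. On $G^\perp$,
$$
\tau I-\widetilde U=N^{-1/2}(I-ZZ^*)N^{-1/2},\qquad Z=N^{1/2}X\Pi_0 .
$$
This is positive definite, since $\|Z\|<1$ by the definition of $\mathcal K_0$.

To count the columns, take $g\in G$ and $c\in\mathcal K_1$, and put $y=NXc\in G^\perp$. Then $\Pi_1X^*(g+y)=\Theta c$. Since $S_H\ge U+X\Pi_1X^*$ and $\Theta\ge1$ on $\mathcal K_1$,
$$
(S_H-\tau I)[g+y]\ge(U-\tau I)[g]-\Theta c\cdot c+|\Theta c|^2\ge0 .
$$
The map $c\mapsto NXc$ is injective on $\mathcal K_1$. So $S_H\ge\tau$ on a subspace of dimension $\dim G+\dim\mathcal K_1$, and this dimension is at most $m$. Finally, $\mathcal K$ has codimension at most $\dim G$, whence $n-\dim\mathcal K_0\le\dim G+\dim\mathcal K_1\le m$. ∎

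The third lemma is the main estimate. Its hypotheses do not involve $\mu_{k+1}(B)$.

**Lemma 3.3.** *Let $B\le U$ be self-adjoint, each a multiple of the identity plus a compact operator, and put $R=U-B$. Let $P$ be the orthogonal projection onto a finite-dimensional invariant subspace $G$ of $U$. Assume that $\Gamma=\mu_k(B)-\tau>0$ and*
$$
U[y]\le\tau\|y\|_b^2,\qquad R[y]\le\delta\|y\|_b^2\qquad\forall y\in G^\perp .
$$
*Let $s\ge0$ and $\omega\ge1$ satisfy*
$$
\omega s<1,\qquad(1-s)^2\delta\le s\,(2-s-\omega s)\,\Gamma . \tag{3.7}
$$
*Then, for all orthonormal $x_1,\dots,x_k$,*
$$
\sum_{i=1}^k\Big(B[x_i]+\omega R\big[x_i-(1-s)Px_i\big]\Big)\le\sum_{i=1}^k\mu_i(B)+\omega s^2\sum_{i=1}^k\big(\mu_i(U)-\mu_i(B)\big). \tag{3.8}
$$

*Proof.* Put $\mu=\mu_k(B)$ and
$$
\beta=\frac{1-\omega s^2}{1-\omega s}\ge1,\qquad c=\frac{(1-\omega s)^2}{1-\omega s^2}.
$$
Then $c\beta=1-\omega s$ and $c\beta^2=1-\omega s^2$. Write $x=v+y$ with $v=Px$. We claim the identity
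$$
\begin{aligned}
(B-\mu)[x]+\omega R[sv+y]={}&\omega s^2(U-\mu)[v]+c\,(B-\mu)[\beta v+y]\\
&+(\omega-1+c)R[y]+(1-c)(U-\mu)[y].
\end{aligned} \tag{3.9}
$$
To verify it, substitute $B=U-R$ and use $b((U-\mu)v,y)=0$. Both sides then become
$$
(U-\mu)[v]+(U-\mu)[y]-(1-\omega s^2)R[v]-2(1-\omega s)\,b(Rv,y)+(\omega-1)R[y].
$$

The coefficients in the second line of (3.9) are
$$
\omega-1+c=\frac{\omega(1-s)^2}{1-\omega s^2}\ge0,\qquad 1-c=\frac{\omega s(2-s-\omega s)}{1-\omega s^2}\ge0 .
$$
Since $R[y]\le\delta\|y\|_b^2$ and $(U-\mu)[y]\le-\Gamma\|y\|_b^2$, that line is nonpositive by (3.7).

It remains to sum the first line over $x=x_1,\dots,x_k$. Write $A_+$ for the positive part of an operator $A$. As $P$ commutes with $U$, we have $(U-\mu)[Px_i]\le(U-\mu)_+[x_i]$. Moreover $\mu_i(U)\ge\mu$ for $i\le k$. Thus (2.1) gives
$$
\sum_{i=1}^k(U-\mu)[Px_i]\le\sum_{i=1}^k\big(\mu_i(U)-\mu\big).
$$
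The operator $J=\beta P+(I-P)$ has norm at most $\beta$. The operator $(B-\mu)_+$ has rank less than $k$ and trace $\sum_{i\le k}(\mu_i(B)-\mu)$. Hence
$$
\sum_{i=1}^k(B-\mu)[Jx_i]\le\operatorname{tr}\big(J(B-\mu)_+J\big)\le\beta^2\sum_{i=1}^k\big(\mu_i(B)-\mu\big).
$$
Inserting both bounds into (3.9) and using $c\beta^2=1-\omega s^2$ proves (3.8). ∎

We can now establish the guarantee.

**Theorem 3.1.** *Assume (3.1), and let the functions $z_i\in V_h$ in Step 3 be arbitrary. Then every $U^{(\ell)}$ is admissible, and for all $i\ge1$ and $\ell\ge0$,*
$$
\underline\lambda_i^{(\ell)}\le\underline\lambda_i^{(\ell+1)}\le\underline\lambda_{i,h}\le\lambda_i . \tag{3.10}
$$
*Each step involves at most $m$ linear problems on the fine mesh, and $\dim V_{H,h}\le N_H+2m$.*

*Proof.* Suppose that $U^{(\ell)}$ is admissible. Lemma 3.2 shows that $\widetilde U$ is admissible and that
$$
\max\{\mu_i(\widetilde U),\tau\}=\max\{\mu_i(U^{(\ell)}),\tau\}=1/\underline\lambda_i^{(\ell)}. \tag{3.11}
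$$
By (3.5) and Lemma 3.1 with $B=S_h$, we have $S_h\le U^{(\ell+1)}\le\widetilde U$. So $U^{(\ell+1)}$ is admissible, and (3.10) follows from (3.11) and Theorem 2.1.

Since $U^{(\ell)}\le S_H$, we have $p\le m$. Compression leaves at most $m$ columns, and Step 4 adds $p$. ∎

To measure the algebraic error, define
$$
\mathcal E_k^{(\ell)}=\sum_{i=1}^k\Big(\frac1{\underline\lambda_i^{(\ell)}}-\frac1{\underline\lambda_{i,h}}\Big).
$$
Every term is nonnegative by (3.10), so the sum controls each individual error.

**Theorem 3.2.** *Assume (3.1) and $\underline\lambda_{k,h}<\Lambda$; the latter holds whenever $\lambda_k<\Lambda$. Put*
$$
\delta_0=\|S_H-S_h\|,\qquad\delta=\min\{\delta_0,\tau\},\qquad\Gamma=\frac1{\underline\lambda_{k,h}}-\frac1\Lambda .
$$
*If the linear problems in Step 3 are solved exactly, then*
$$
\mathcal E_k^{(\ell+1)}\le q^2\,\mathcal E_k^{(\ell)},\qquad q=\frac{\delta}{\delta+2\Gamma}\le\frac{\underline\lambda_{k,h}}{2\Lambda-\underline\lambda_{k,h}}<1 . \tag{3.12}
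$$
*For arbitrary $z_i\in V_h$,*
$$
\mathcal E_k^{(\ell+1)}\le\frac{2s^2}{1+s}\,\mathcal E_k^{(\ell)}+2\delta_0\sum_{j=1}^p\|d_j\|_b^2,\qquad s=\frac{\delta}{\delta+\Gamma}\le\frac{\underline\lambda_{k,h}}{\Lambda}<1 . \tag{3.13}
$$
*In both cases, the orthogonal projection $P^{(\ell)}$ onto $G^{(\ell)}$ satisfies*
$$
\sum_{i=1}^k\big\|\bar u_{i,h}-P^{(\ell)}\bar u_{i,h}\big\|_b^2\le\frac{\delta}{\Gamma^2}\,\mathcal E_k^{(\ell)} . \tag{3.14}
$$

*Proof.* Write $G=G^{(\ell)}$, $P=P^{(\ell)}$ and $R=\widetilde U-S_h$. For $i\le k$ we have $\mu_i(S_h)>\tau$. So (3.11) gives
$$
\mathcal E_k^{(\ell)}=\sum_{i=1}^k\big(\mu_i(U^{(\ell)})-\mu_i(S_h)\big)=\sum_{i=1}^k\big(\mu_i(\widetilde U)-\mu_i(S_h)\big).
$$
We have $0\le R\le S_H-S_h\le\delta_0I$. Since $S_h\ge0$, we also have $R[y]\le\widetilde U[y]\le\tau\|y\|_b^2$ for $y\in G^\perp$. Thus Lemma 3.3 applies with $B=S_h$ and $U=\widetilde U$. The upper bounds for $q$ and $s$ follow from $\delta\le\tau$.

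First suppose that the solves are exact, so that $f_i=g_i$. Choosing $f=(1-q)Px$ in (3.6) gives
$$
U^{(\ell+1)}[x]\le S_h[x]+R\big[x-(1-q)Px\big].
$$
Condition (3.7) holds for $(s,\omega)=(q,1)$, because $(1-q)\delta=2q\Gamma$. Now (3.8) and (2.1) yield (3.12).

For general $z_i$, take $s$ from (3.13) and $\omega=2/(1+s)$. Then $\omega s<1$ and $(1-s)\delta=s\Gamma$, so (3.7) holds again. Define $Dx=\sum_jb(x,g_j)\,d_j$ and choose $f=(1-s)(Px+Dx)$ in (3.6). Since $\omega/(\omega-1)=2/(1-s)$, Young's inequality gives
$$
U^{(\ell+1)}[x]\le S_h[x]+\omega R\big[x-(1-s)Px\big]+2(1-s)\,\delta_0\|Dx\|_b^2 .
$$
For orthonormal $x_i$, the sum $\sum_i\|Dx_i\|_b^2$ is at most the squared Hilbert–Schmidt norm of $D$, which is $\sum_j\|d_j\|_b^2$. So (3.8) and (2.1) yield (3.13).

Finally, put $R_0=U^{(\ell)}-S_h$, so that $0\le R_0\le R$. Note that $k\le N_h$, because $\mu_k(S_h)>\tau>h^2/18$. For $i\le k$, let $u=\bar u_{i,h}$ and $y=u-Pu$. Since $R_0u=(U^{(\ell)}-\mu_i(S_h))u$,
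$$
\Gamma\|y\|_b^2\le\big(\mu_i(S_h)-U^{(\ell)}\big)[y]=-b(R_0u,y)\le R_0[u]^{1/2}\,\delta^{1/2}\,\|y\|_b .
$$
Hence $\|y\|_b^2\le\delta\,\Gamma^{-2}R_0[u]$. By (2.1), $\sum_{i\le k}R_0[\bar u_{i,h}]\le\mathcal E_k^{(\ell)}$. This proves (3.14). ∎

**Remark 3.1.** If $\Lambda\ge2\lambda_k$, the contraction factor is at most $1/9$ in (3.12) and at most $1/3$ in (3.13). This holds from the first step on, for every polygon and triangulation subject to (3.1), even if $\lambda_k=\lambda_{k+1}$.

The threshold in (3.1) is the exact limit of this method. Indeed, $U^{(\ell)}-\frac{H^2}{18}I$ has finite rank, so $1/\mu_i(U^{(\ell)})\le18/H^2$ for all $i$ and $\ell$. On the other hand, every $\underline\lambda_{k,h}<18/H^2$ lies below some cutoff allowed by (3.1).

**Remark 3.2.** The factor $q^2$ cannot be improved under the hypotheses of Lemma 3.3 alone. Take $k=1$, $\nu>\tau$, $\delta>0$, $G=\operatorname{span}\{e_1\}$ and
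$$
U=\begin{pmatrix}\nu&0\\0&\tau\end{pmatrix},\qquad R=\begin{pmatrix}2\epsilon^2/\delta&\epsilon\\ \epsilon&\delta\end{pmatrix},\qquad B=U-R .
$$
With $\Gamma_0=\nu-\tau$ and $F=G$, we find, up to $O(\epsilon^4)$,
$$
\mu_1(B)=\nu-\frac{2\epsilon^2}\delta+\frac{\epsilon^2}{\Gamma_0+\delta},\qquad\mu_1(U^+)=\nu-\frac{2\epsilon^2}\delta+\frac{\epsilon^2}{\Gamma_0+\delta/2}.
$$
As $\epsilon\to0$, the ratio of the new error to the old one tends to $\delta^2/(\delta+2\Gamma_0)^2$. We do not claim that this worst case occurs for the CR problem.

**Remark 3.3.** For $i\le p$, the inequality $\nu_i\ge\mu_i(S_h)$ also gives $(\nu_i-h^2/18)^{-1}\le\bar\lambda_{i,h}$, provided that $i\le N_h$. Together with the Ritz values of [8], this encloses the discrete eigenvalues. The same bound may be inserted into (1.1), whose constant $\kappa^2$ is smaller than $1/18$.

**Corollary 3.1.** *Let $\Omega$ be convex, let $\lambda_k<\Lambda<18/H^2$, and solve the linear problems exactly. Then for $i\le k$ and $\ell\ge0$,*
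$$
0\le\lambda_i-\underline\lambda_i^{(\ell)}\le Ch^2+(CH)^{4\ell+2},\qquad\big\|\bar u_{i,h}-P^{(\ell)}\bar u_{i,h}\big\|_b\le(CH)^{2\ell+2}.
$$
*The constant $C$ depends only on $\Omega$, $k$, $\Lambda$ and the smallest angle of the mesh.*

*Proof.* We have $\Gamma\ge1/\lambda_k-1/\Lambda$, and Corollary 2.1 gives $\delta\le\delta_0\le CH^2$. Hence $q\le CH^2$ and $\mathcal E_k^{(0)}\le k\delta_0\le CH^2$. By (3.12), $\mathcal E_k^{(\ell)}\le(CH)^{4\ell+2}$. Now use (3.14) and
$$
\lambda_i-\underline\lambda_i^{(\ell)}\le\lambda_i^2\big(\mathcal E_k^{(\ell)}+\|S_h-T\|\big). \qquad ∎
$$

In particular, a single step is a two-grid scheme whose guaranteed lower bounds have error $O(h^2+H^6)$.

## 4 Computational work and multilevel correction

We report no numerical experiments. Instead, we count the fine-mesh linear problems and the dimension of the small problems. Inner products and dense linear algebra are not included in this count.

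### 4.1 Work for the first $k$ eigenvalues

**Theorem 4.1.** *Let $2\lambda_k\le\Lambda\le4\lambda_k$, and let $\mathcal T_H$ be the coarsest mesh of the sequence that satisfies (3.1). Let $h\le H$ and $0<\varepsilon<1$. There is a constant $C$, depending only on $\Omega$ and $\mathcal T_{h_0}$, with the following property. If $\sum_j\|d_j\|_b^2\le\varepsilon/(Ck)$ in every step, then Algorithm 1 reaches*
$$
(1-\varepsilon)\,\underline\lambda_{i,h}\le\underline\lambda_i^{(\ell)}\le\lambda_i,\qquad i=1,\dots,k,
$$
*after at most $Ck\log(2k/\varepsilon)$ fine-mesh linear solves. All small problems have dimension at most $Ck$.*

*Proof.* Either $H=h_0$ or $4H^2\Lambda\ge18$. Weyl's law gives $\lambda_k\le Ck$, so $m\le N_H\le CH^{-2}\le Ck$. The bound on the dimension follows from Theorem 3.1.

Let $\theta^2$ bound $\sum_j\|d_j\|_b^2$ in every step. By (3.13), Remark 3.1 and $\mathcal E_k^{(0)}\le k\delta_0$,
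$$
\mathcal E_k^{(\ell)}\le\delta_0\big(3^{-\ell}k+3\theta^2\big).
$$
Theorem 2.1 gives $\delta_0\le\|S_{h_0}\|$. Therefore
$$
1-\frac{\underline\lambda_i^{(\ell)}}{\underline\lambda_{i,h}}\le\lambda_k\,\mathcal E_k^{(\ell)}\le Ck\big(3^{-\ell}k+\theta^2\big).
$$
So $O(\log(2k/\varepsilon))$ steps suffice, each with at most $m$ solves. ∎

**Remark 4.1.** For comparison, consider the two-stage method of [11]. To obtain a sharp bound for $\lambda_k$, it needs a number $\rho$ with $\lambda_n<\rho\le\lambda_{n+1}$ for some $n\ge k$. Suppose that $\rho$ comes from (1.1) on $\mathcal T_H$ and that $\bar\lambda_{n+1,H}\le\lambda_{n+1}$. Then necessarily
$$
\kappa^2H^2<\frac1{\lambda_n}-\frac1{\lambda_{n+1}} .
$$
If $\lambda_{n+1}-\lambda_n$ has the mean size $4\pi/|\Omega|$, this forces $N_H$ to be at least of order $k^2$. Theorem 4.1 needs only $N_H=O(k)$, whatever the gaps are. On the other hand, the second stage of [11] has high order, whereas our bounds have the accuracy of the CR element. The two can be combined by taking $\rho$ from Algorithm 1.

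### 4.2 One correction step per level

By Theorem 2.1, an operator that is admissible for one fine mesh is admissible for the next. The fine mesh may therefore be refined during the iteration.

**Theorem 4.2.** *Let $2\lambda_k\le\Lambda<18/H^2$ and $H_n=2^{-n}H$. In Algorithm 1, perform the step from $U^{(\ell)}$ to $U^{(\ell+1)}$ with $h=H_{\ell+1}$ and exact linear solves. Then the values $\underline\lambda_i^{(\ell)}$ are nondecreasing lower bounds for $\lambda_i$. Put*
$$
e_\ell=\sum_{i=1}^k\Big(\frac1{\underline\lambda_i^{(\ell)}}-\frac1{\lambda_i}\Big),\qquad\eta_n=\sum_{i=1}^k\Big(\frac1{\underline\lambda_{i,H_n}}-\frac1{\lambda_i}\Big).
$$
*Then*
$$
e_\ell\le\sum_{n=0}^\ell9^{\,n-\ell}\,\eta_n .
$$
*If $\eta_n\le C_*H_n^{2\gamma}$ for all $n$ and some $0<\gamma\le1$, then $e_\ell\le\frac95C_*H_\ell^{2\gamma}$. The linear problems in the first $\ell$ steps have at most $\frac43mN_{H_\ell}$ unknowns in total.*

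*Proof.* By induction, $U^{(\ell)}\ge S_{H_\ell}\ge S_{H_{\ell+1}}$. The one-step arguments in Theorems 3.1 and 3.2 use only the admissibility of $U^{(\ell)}$. They give the monotone lower bounds and, by Remark 3.1,
$$
e_{\ell+1}-\eta_{\ell+1}\le\tfrac19\,(e_\ell-\eta_{\ell+1}).
$$
Since $e_0=\eta_0$ and $\eta_n\ge0$, the first estimate follows. The second follows from $\sum_{j\ge0}(4/9)^j=9/5$.

Finally, $N_{h/2}=2N_h+3\,\#\mathcal T_h\ge4N_h$, which gives the count of unknowns. ∎

For convex $\Omega$, Corollary 2.1 allows $\gamma=1$. One step per level then gives guaranteed lower bounds with error $O(H_\ell^2)$.

## 5 Concluding remarks

The coarse space of the CR augmented subspace method can itself be nonconforming. The shifted coarse CR solution operator dominates the fine one, and each fine-mesh solve lowers it while preserving this order. For eigenvalues below $18/H^2$, the resulting guaranteed lower bounds converge without any spectral gap assumption.

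We have treated uniform red refinement in two dimensions, and we have not analysed rounding errors. Lemmas 3.1–3.3 do not depend on the geometry. An extension to other meshes or operators requires an explicit substitute for Theorem 2.1.
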